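# The possible depths and dimensions of Tukey's halfspace median region

Claude

*Autonomous unpublished manuscript*

**Summary**

For $n\ge p+2$ points in general position in $\mathbb R^p$, $p\ge2$, we determine all possible combinations of three quantities: the maximum halfspace depth, the dimension of the median region, and the number of sample points in that region. We also determine which combinations have positive probability under independent sampling from an absolutely continuous distribution. The answer is the same for all such distributions. In particular, for $p\le3$ and $n>p+2$, a unique deepest point of such a sample is almost surely a sample point. This fails in every dimension $p\ge4$.

***Key words:*** Data depth; Tukey median; median region; general position; Gale's construction

**Mathematics Subject Classification:** 62H05; 62G35; 52C35

## 1 Introduction

For $n$ distinct real numbers, the set of medians is one observation if $n$ is odd, and a segment joining two observations if $n$ is even. We find the corresponding list of possibilities for the multivariate median of Tukey (1975).

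Let $\mathcal X^n=\{X_1,\dots,X_n\}\subset\mathbb R^p$. Throughout, $p\ge2$ and $n\ge p+2$. The sample is in *general position* if every hyperplane contains at most $p$ of its points. We use the integer-valued depth
$$D(x)=\min_{u\ne0}\#\{i: u\cdot X_i\ge u\cdot x\},$$
and write
$$\kappa=\max_xD(x),\qquad \mathcal M=\{x:D(x)=\kappa\},\qquad r=\dim\mathcal M,\qquad s=|\mathcal M\cap\mathcal X^n|.$$
These numbers matter for exact computation. One has to search for $\kappa$, treat the case $r<p$ separately, and decide whether a sample point can be the answer.

It is classical that $\kappa\ge n/(p+1)$; see Donoho and Gasko (1992). For data in general position, Liu, Luo and Zuo (2016) (hereafter LLZ) proved that $\kappa\le\lfloor(n-p+2)/2\rfloor$, and that $\kappa\le\lfloor(n-p+1)/2\rfloor$ if $r=p$. They also studied the sample points in $\mathcal M$ and asked when $\mathcal M$ is a singleton.

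Pokorný, Laketa and Nagy (2022) (hereafter PLN) showed that $r\ne p-1$ in general position, and gave examples with $r=0,1,3$ for eight points in $\mathbb R^3$. They also proved that a unique deepest point of a smooth planar sample with $n\neq4$ is almost surely a sample point. Bertschinger, Passweg and Schnider (2021) studied the depths of the sample points themselves. They showed that the value $\lfloor(n-p+2)/2\rfloor$ is attained, and their Corollary 8 gives $n\ge2\kappa+p+s-3$.

How much further can these restrictions be strengthened? Call a triple of integers $(\kappa,r,s)$ *admissible* if $\kappa\ge2$, $0\le s\le r+1$, and it satisfies one line of the following table.

| Case | Median region | Condition |
|---|---|---|
| (A) | $r=p$ | $2\kappa+p-3+\max\{s,2\}\le n\le(p+1)\kappa$ |
| (B) | $1\le r\le p-2$ | $2\kappa+p-3+\max\{s,2\}\le n\le(p-r+1)(\kappa-1)+r+1$ |
| (C) | $r=0,\ s=1$ | $2\kappa+p-2\le n\le(p+1)(\kappa-1)+1$ |
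| (D) | $r=s=0$ | $2\kappa+p-1\le n\le(p+1)(\kappa-1)$, or $n=2\kappa+p-2$ with $\min\{\kappa,p\}=2$ |

We prove that *a triple occurs for a sample in general position if and only if it is admissible*. For an independent sample from an absolutely continuous distribution, the triples of positive probability are given by the same table, with the condition in (D) replaced by
$$2\kappa+p-1\le n\le(\lfloor p/2\rfloor+1)(\kappa-2)+p+2,\qquad\text{or}\qquad(\kappa,n)=(2,p+2).\tag{D$'$}$$

Most of the work lies in the examples. They build on the evenly distributed vectors of Gale (1956) and on the addition of two nearly opposite vectors. The second idea is the Gale sewing of Padrol (2013), and it also appears in Bertschinger et al. (2021). We use a version that leaves a prescribed degeneracy in place, and this degeneracy fixes the dimension of $\mathcal M$.

Section 2 proves that the conditions are necessary. Section 3 gives the examples for (A)–(C), and Section 4 settles (D) and (D′). Section 5 concludes.

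## 2 The bounds for the maximum Tukey depth

For a finite family $V$ of vectors, let $N_V(u)$ be the number of $v\in V$ on which $u$ is *positive*, meaning $u\cdot v>0$. An inequality such as $N_V\ge k$ refers to all $u\ne0$. By compactness of the sphere, it survives small displacements of $V$.

**Theorem 1.** *If $\mathcal X^n$ is in general position, then $(\kappa,r,s)$ is admissible.*

We need two lemmas, both close to known facts. For the first, see Dyckerhoff and Mozharovskyi (2016), Corollary 2 of PLN, and Lemma 6 of Struyf and Rousseeuw (1999). The second is a relative of the ray basis theorem; see Laketa and Nagy (2021).

In this section the sample is in general position. Given $x$, put $V=\mathcal X^n-x$, and let $Z(u)$ be the set of sample points on the hyperplane through $x$ normal to $u$.

**Lemma 1.** *We have $D(x)=\min_{u\ne0}\big(N_V(u)+\mathbf 1\{x\in\operatorname{conv}Z(u)\}\big)$. All points near $x$ have depth at least $D(x)-1$.*

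**Proof.** The closed halfspace at $x$ with inner normal $u$ contains at least the stated number of points. Conversely, $Z(u)$ is affinely independent. If $x\in\operatorname{conv}Z(u)$, delete from $Z(u)$ a point with positive barycentric coordinate. In either case the remaining points can be strictly separated from $x$, so a small tilt of $u$ removes them from the halfspace. The last assertion follows from $N_V\ge D(x)-1$. $\square$

For $x\in\mathcal M$, call $u\ne0$ *tight* if $N_V(u)=\kappa-1$.

**Lemma 2.** *Let $x\in\mathcal M$. Then $x+\varepsilon h\in\mathcal M$ for all small $\varepsilon>0$ if and only if $u\cdot h\le0$ for all tight $u$. If $x$ is in the relative interior of $\mathcal M$, the tight directions positively span $(\mathcal M-x)^\perp$.*

**Proof.** If $u$ is tight and $u\cdot h>0$, then $D(x+\varepsilon h)\le\kappa-1$. Conversely, $\mathcal M$ is the intersection of the polytopes $\operatorname{conv}Y$ with $Y\subset\mathcal X^n$ and $|Y|=n-\kappa+1$. If $h$ points out of one of them at $x$, some $u$ is positive on $h$ and nonpositive on $Y-x$. This $u$ is tight by Lemma 1. Taking polar cones gives the last assertion. $\square$

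**Proof of Theorem 1.** Radon's theorem gives $\kappa\ge2$. We divide the rest into four parts.

**(I)** *The lower bounds on $n$.* Let $D(x)\ge\kappa$. A linear hyperplane spanned by members of $V$ contains $p-1$ or $p$ of them. In the first case these are linearly independent, so by Lemma 1 each open side contains at least $\kappa$ points, and $n\ge2\kappa+p-1$. In the second case each side contains at least $\kappa-1$ points. Hence
$$n\ge2\kappa+p-2.\tag{1}$$
If equality holds, every spanned hyperplane contains $p$ members of $V$, and both of its normals are tight. Since $V$ contains a basis, Lemma 2 then gives $\mathcal M=\{x\}$. Thus $r\ge1$ implies $n\ge2\kappa+p-1$.

**(II)** *The deepest sample points.* Let $S=\mathcal M\cap\mathcal X^n$. Every closed halfspace meeting $S$ contains at least $\kappa-1$ points of $\mathcal X^n\setminus S$. To see this, apply Lemma 1 at a point of $S$ that is farthest in the direction of the inner normal.

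If $s\ge p+2$, a Radon point of $S$ would therefore have depth at least $\kappa+1$. So $S$ is affinely independent, and $s\le r+1$.

Each $a\in S$ has depth at least $\kappa\ge 2$ in $(\mathcal X^n\setminus S)\cup\{a\}$. In particular this subsample is affinely dependent, so it has at least $p+2$ points. The proof of (1) applies to it and gives $n-s+1\ge2\kappa+p-2$.

**(III)** *The upper bounds on $n$.* For $r=p$ the bound is the centerpoint theorem. Otherwise take $x$ in the relative interior of $\mathcal M$.

Suppose some tight directions positively span a subspace of dimension $q\ge1$. A minimal positive dependence among them consists of vectors $u_0,\dots,u_t$ of rank $t$, with $1\le t\le q$. For each $v\in V$, either some $u_j$ is positive on $v$, or all of them vanish on $v$. The second alternative holds for at most $p-t+1$ points. Therefore
$$n\le(t+1)(\kappa-1)+p-t+1\le(q+1)(\kappa-2)+p+2.\tag{2}$$
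By Lemma 2 we may take $q=p-r$, which gives the upper bounds in (B) and (C). For $r=p-1$ we would get equality in (1), so this dimension is impossible.

Now let $r=s=0$. If $\kappa=2$, then (2) gives $n=p+2$. Suppose $\kappa\ge3$. If $t=p$, the second alternative never occurs, so $n\le(p+1)(\kappa-1)$. If $t<p$, then $n\le p(\kappa-1)+2\le(p+1)(\kappa-1)$.

**(IV)** *Equality in (1).* It remains to show that $p\ge3$, $n=2\kappa+p-2$ and $s=0$ force $\kappa=2$. Here all members of $V$ are nonzero, and every spanned hyperplane contains exactly $p$ of them.

The $p$ vectors in one such hyperplane satisfy a unique linear relation, which involves at least two of them. Delete two involved vectors and any third one. The other $p-3$ are independent, and their span contains no further member of $V$.

Factor out this span. We obtain $n-p+3$ points of the real projective plane, counted with multiplicity. They are not collinear, and every connecting line has total multiplicity three.

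By the Sylvester–Gallai theorem, a finite noncollinear set has a line through exactly two of its points. So there is a double point $P$. All other points are simple, and no two of them are collinear with $P$. Hence the line through any two of them contains exactly three of them. By the same theorem they are collinear, so there are three. Thus $n-p+3=5$ and $\kappa=2$. $\square$

**Remark.** Suppose $p\ge3$, $n-p\ge4$ is even, and a sample in general position attains the bound $(n-p+2)/2$ of LLZ. By Parts (I) and (IV), its Tukey median is a sample point.

## 3 Can the bounds be improved further?

Call a triple *stable* if, in some nonempty open set of $n$-tuples, every tuple in general position has this value of $(\kappa,r,s)$.

A stable triple has positive probability under every absolutely continuous distribution. Indeed, the open set contains a product of $n$ balls. Shrink these balls homothetically towards a Lebesgue density point of the set where the density is positive. Eventually each ball has positive probability.

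**Theorem 2.** *Every admissible triple in cases (A), (B) and (C) is stable.*

The idea is to build an example with the smallest permitted $n$ and then split observations in two, one at a time. The depth of the origin depends only on the directions of the observations, so their lengths remain available for controlling $s$.

A *configuration* is a finite family $V$ of vectors with some distinguished subfamilies, called *circuits*. Each circuit is the vertex set of a simplex with $0$ in its relative interior. Vectors in no circuit are *free*. Put
$$c_V(u)=N_V(u)+\mathbf 1\{u\text{ is orthogonal to some circuit}\}.$$
If $c_V\ge\kappa$, the origin has depth at least $\kappa$.

*The inequality $c_V\ge\kappa$ survives small displacements under which the circuits remain circuits.* Positive products stay positive. If $u$ is orthogonal to a circuit, a nearby direction is either orthogonal to the displaced circuit or positive on one of its members. So $c_V(u)$ is lower semicontinuous in $(V,u)$, and compactness applies.

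A *frame* is a family of $q+1$ vectors that positively span a subspace of dimension $q\ge1$. Equivalently, they have rank $q$ and a linear relation with positive coefficients. A *certificate of level $k$* is a frame whose members $u$ all satisfy $N_V(u)=k$ and vanish on no free vector.

**Lemma 3.** *Let $R=(h_1,\dots,h_\rho)$, $\rho\ge0$, and $y,z$ be vectors, and put*
$$v_T=y+\sum_{j=1}^\rho T^jh_j,\qquad w_T=z-\sum_{j=1}^\rho T^{2j}h_j.\tag{3}$$
*Let $u_T\to u$ along a sequence $T\to\infty$. Then $N_{R\cup\{v_T,w_T\}}(u_T)\ge N_R(u)+1$ for all large $T$, unless*
$$u\perp R,\qquad u\cdot y\le0,\qquad u\cdot z\le0.\tag{4}$$

**Proof.** Put $x_j=u_T\cdot h_j$. If the inequality fails along a subsequence, then eventually along it $u_T\cdot v_T\le0$, $u_T\cdot w_T\le0$, and $x_j\le0$ whenever $u\cdot h_j\le0$. Let $i$ be the largest index with $u\cdot h_i>0$, or $i=0$ if there is none. From $u_T\cdot w_T\le0$ we get
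$$\sum_{j>i}T^{2j}|x_j|=O(T^{2i}),\qquad\text{so}\qquad\sum_{j>i}T^j|x_j|=O(T^{i-1}).$$
If $i\ge1$, then $u_T\cdot v_T=T^ix_i+O(T^{i-1})>0$, a contradiction. Hence $i=0$. Now all $x_j\to0$, $u_T\cdot v_T\to u\cdot y$, and $u_T\cdot z\le u_T\cdot w_T\le0$. This gives (4). $\square$

**Lemma 4.** *Let $u_0,\dots,u_q$ be a certificate and $b$ a free vector. Divide $J(b)=\{j:u_j\cdot b>0\}$ into nonempty sets $J',J''$. Then $b=b'+b''$, where $J(b')=J'$, $J(b'')=J''$, and no $u_j$ vanishes on $b'$ or $b''$. This can be done simultaneously for two certificates whose spans meet only in $0$.*

**Proof.** Scale so that $\sum u_j=0$. Choose $h$ with $u_j\cdot h$ equal to $1/|J'|$ on $J'$, to $-1/|J''|$ on $J''$, and to $0$ elsewhere. For two certificates these requirements are independent. Take $b/2\pm\tau h$ with $\tau$ large. $\square$

We call the replacement of $b$ by $b',b''$ *splitting*. It increases $|V|$ by one, does not decrease $N_V$ or $c_V$, and preserves the certificate and its level. The sets $J(b)$ are nonempty and their total size is unchanged. So splitting can continue until all of them are singletons.

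**Lemma 5.** *Let $|V|=n$ and $c_V\ge\kappa\ge2$. Assume one of the following.*

1. *There are no circuits, and a certificate of level $\kappa$ spans $\mathbb R^p$.*
2. *There is one circuit, or there are two disjoint circuits with complementary spans. For each circuit $A$, the space $A^\perp$ is spanned by a certificate of level $\kappa-1$ whose members vanish nowhere on $V\setminus A$.*

*Let $r=p$, $|A|-1$ or $0$ according as there are zero, one or two circuits. Let $S\subset V$ have $s$ members, including any zero vector, with $N_{V\setminus S}\ge\kappa-1$ if $s>0$. Then $(\kappa,r,s)$ is stable.*

**Proof.** Displace the free vectors slightly so that no two nonzero vectors have the same direction. Scale the vectors outside $S$ to unit length, and multiply those in $S$ by a small positive number. Let $\mathcal X^n$ be a sufficiently close sample in general position.

The points coming from $V\setminus S$ are extreme and have depth one. A closed halfspace through a point coming from $S$ contains that point and at least $\kappa-1$ others. So these points have depth at least $\kappa$.

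Let $F$ be the intersection of the affine hulls of the displaced circuits, with $F=\mathbb R^p$ in the first case. It has dimension $r$ and passes near $0$. For $x\in F$ near $0$, the family $\mathcal X^n-x$ is a slightly displaced configuration, so $D(x)\ge\kappa$.

In the first case, every $y$ has $u\cdot y\ge0$ for some member $u$ of the certificate. Hence $D(y)\le\kappa$, and we are done.

In the second case, fix such an $x$ and a displaced circuit $A'$. Project its certificate onto $(A'-x)^\perp$. The result is a frame of this space with the same signs. If $y\notin\operatorname{aff}A'$, one of its members is positive on $y-x$, so $D(y)\le\kappa-1$. Thus $\{D\ge\kappa\}$ has affine hull $F$. As $F$ has empty interior, Lemma 1 excludes any larger depth. $\square$

**Proof of Theorem 2.** Put $k=\kappa-1$ and $q=p-r$. Let $t=1$ in case (C), and $t=\max\{s,2\}$ otherwise. Set
$$m=2k+p-1,\qquad\rho=r+1-t,\qquad\ell=m-\rho=2k+q+t-2.$$
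The smallest permitted sample size is $m+t=\ell+r+1$.

**(I)** *Gale's vectors.* The space
$$E=\Big\{x\in\mathbb R^m:\sum_{i=1}^m i^jx_i=0\ \text{ for }0\le j\le2k-2\Big\}$$
has dimension $p$. Identify directions $u\in\mathbb R^p$ with elements $x\in E$, and define $G=(g_1,\dots,g_m)$ by $u\cdot g_i=x_i$.

A nonzero $x\in E$ has at least $2k-1$ sign changes, since otherwise a polynomial of degree at most $2k-2$ would match its signs. Hence $N_G\ge k$, and any $2k$ indices support an element of $E$ with alternating signs. We shall use two further observations.

(a) Let $P\subset I\subset\{1,\dots,m\}$ with $|P|=k$. Suppose each element of $P$ is followed, in the cyclic order of $I$, by an element outside $P$. Then some element of $E$ is positive on $P$, negative on $I\setminus P$, and zero elsewhere. To obtain it, choose one index in each of the $k$ gaps, take the alternating vector positive on $P$, and sum over all choices.

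(b) Suppose $x^1,\dots,x^j$ all have support $I$ and sum to zero. Let $\psi$ have support $I'\supset I$ and be positive on $I'\setminus I$. For small $\varepsilon>0$, the vectors $x^1-\varepsilon\psi,\dots,x^j-\varepsilon\psi,\ j\varepsilon\psi$ have support $I'$ and sum to zero. The first $j$ keep their sets of positive entries.

**(II)** *A frame.* Let $\nu=t$ in case (A), and $\nu=q+1$ otherwise. Then $2k\le\ell\le\nu k$. The upper bound is immediate in (A), and follows from $\ell+r+1\le n\le(q+1)k+r+1$ in (B) and (C).

Divide $\{1,\dots,\ell\}$ into $k$ consecutive blocks of sizes between $2$ and $\nu$. Let $P_j$ contain the $j$th element of each block, or its last element if the block is shorter. Start with the two opposite alternating vectors on $P_1\cup P_2$. For $j=3,\dots,\nu$, apply (b) with the vector that (a) provides for $P_j\subset P_1\cup\dots\cup P_j$.

We obtain $u_1,\dots,u_\nu$ with sum zero, each with support $\{1,\dots,\ell\}$ and exactly $k$ positive entries. The elements of $E$ supported in this set form a space of dimension $\ell-2k+1=q+t-1\ge\nu-1$. A small perturbation in this space, keeping the sum zero, therefore makes $u_1,\dots,u_\nu$ a frame.

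**(III)** *The configuration.* Put $h_j=g_{\ell+j}$ and $R=(h_1,\dots,h_\rho)$. By the preceding dimension count, $R$ is independent. Let $L=\mathbb R^p$ in case (A), and $L=\{u_1,\dots,u_\nu\}^\perp$ otherwise. Then $R\subset L$ and $\dim L=r$.

Choose $y_1,\dots,y_t\in L$ with sum zero which, together with $R$, span $L$. In case (A) the frame spans $R^\perp$, and we choose $y_i\in R^\perp$ with $u_j\cdot y_i=t\delta_{ij}-1$. For $T>1$ define
$$S_T=\Big\{y_1+\sum_jT^jh_j\Big\}\cup\Big\{y_i-\sum_jT^{2j}h_j:2\le i\le t\Big\},\qquad V=G\cup S_T.$$
The $r+1$ vectors of $A=R\cup S_T$ span $L$ and have a positive relation. Its coefficients are $1$ on $S_T$ and $(t-1)T^{2j}-T^j$ on $h_j$. We declare $A$ a circuit; in case (C) it is $\{0\}$.

We claim that $c_V\ge k+1$ for all large $T$. Otherwise there are unit vectors $u_T\to u$, along a sequence $T\to\infty$, with $c_V(u_T)\le k$. If $r\ge1$, then $N_G(u)\ge k$ and Lemma 3 force (4) for every pair $(y,z)=(y_1,y_i)$, $i\ge2$. Since $\sum y_i=0$, this gives $u\perp L$, which is trivial for $r=0$.

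It follows that $N_{G\setminus R}(u)\ge k$, and so $N_{G\setminus R}(u_T)\ge k$ for large $T$. But $A$ contributes at least one more to $c_V(u_T)$. This contradiction proves the claim.

**(IV)** *The certificate and the sample size.* In cases (B) and (C), the frame of Part (II) is a certificate of level $k$ spanning $A^\perp$. Splitting produces every sample size up to $(q+1)k+r+1$.

In case (A) we have $c_V=N_V$, so we drop the circuit and regard all vectors as free. Each $u_j$ is positive on exactly $k+1$ members of $V$ and vanishes only on $R$. For $i=1,\dots,\rho$, use (a) to find $\psi_i$ with support $\{1,\dots,\ell+i\}$ and positive entries exactly at $\ell+i,\ \ell+i-2,\dots,\ell+i-2k+2$. For large $T$, it is positive on the first member of $S_T$ and negative on the others.

Apply (b) with $\psi_1,\dots,\psi_\rho$ in turn, now to the lists of products with all of $V$. We get $t+\rho=p+1$ directions with sum zero. Each vanishes nowhere on $V$ and is positive on exactly $\kappa$ vectors. After a small perturbation they form a certificate spanning $\mathbb R^p$. Splitting produces every sample size up to $(p+1)\kappa$.

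In all cases, form $S$ from $s$ members of $S_T$, taking one piece of any member that has been split. The other vectors include all pieces of $G$, so $N_{V\setminus S}\ge k$. Lemma 5 completes the proof. $\square$

**Remarks.** The following statements concern samples in general position.

**(i)** Every integer from $\lceil n/(p+1)\rceil$ to $\lfloor(n-p+2)/2\rfloor$ occurs as $\kappa$. No value can be removed from the search range of LLZ.

**(ii)** Theorem 3 of LLZ states that $\mathcal M$ is a singleton when $\kappa=\lfloor(n-p+2)/2\rfloor$. PLN noted a counterexample with $(n,p)=(8,3)$. By Theorem 1 the statement is true for even $n-p$. For every odd $n-p\ge5$, all dimensions other than $p-1$ occur at this depth.

**(iii)** Taking the union over $\kappa$ gives the possible dimensions for each $n\ge p+2$. Dimension $p$ occurs exactly when $n\ge p+3$, and dimension $0$ exactly when $n\ne p+3$. A dimension $1\le r\le p-2$ occurs exactly when $n\ge p+5$ and $(n,r)\ne(p+6,p-2)$. For example, the median region in $\mathbb R^3$ can be a segment for eight or ten points, but never for nine.

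## 4 Must a unique deepest point be a sample point?

Only the case $r=s=0$ remains. Here the answer for random samples differs from the answer for arbitrary samples in general position.

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent with a common absolutely continuous distribution. The triple $(\kappa,0,0)$ has positive probability if and only if (D′) holds.*

We use Theorem 1.15 of Brakensiek, Gopi and Makam (2023). For a real $d\times n$ matrix, let $W_A$ be the span of the columns indexed by $A$. For almost every matrix and all index sets $A_1,\dots,A_l$ of size at most $d$,
$$\dim\bigcap_{j=1}^lW_{A_j}=\max\Big(\sum_{i=1}^t\Big|\bigcap_{j\in P_i}A_j\Big|-(t-1)d\Big),\tag{5}$$
where the maximum is over all partitions $P_1,\dots,P_t$ of $\{1,\dots,l\}$. Scaling the columns changes nothing. So (5) holds almost surely for the columns $(1,X_i)$, with $d=p+1$.

Part (I) below proves necessity. The other parts construct two simplices whose crossing point is the unique deepest point.

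**Proof.** **(I)** *Necessity.* Assume general position and (5), and let $\mathcal M=\{x\}$ with $x\notin\mathcal X^n$. Let $A_1,\dots,A_l$ be the minimal sets of at most $p$ sample points whose affine hulls contain $x$. Put $U_j=(A_j-x)^\perp$. Then $1\le\dim U_j\le p-1$, and by Lemma 1 every tight direction lies in some $U_j$.

Take a maximizing partition in (5), and put $C_i=\bigcap_{j\in P_i}A_j$. The space $\bigcap_iW_{C_i}$ is contained in $\bigcap_jW_{A_j}$, and its dimension is at least the right side of (5). The two spaces are therefore equal, so $x\in\operatorname{aff}C_i$ for all $i$. By minimality, each $P_i$ is a singleton. Now (5) says that the codimensions add, which means that the sum of the $U_j$ is direct.

By Lemma 2 the tight directions positively span $\mathbb R^p$. Hence $l\ge2$, and the tight directions in each $U_j$ positively span $U_j$. Some $U_j$ has dimension at most $\lfloor p/2\rfloor$, so (2) gives the upper bound in (D′).

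Theorem 1 gives the rest of (D′), except when $p=2$ and $n=2\kappa$. In that case Part (I) of its proof shows that the sample lies in pairs on $\kappa$ lines through $x$. Their normals are independent, so $\kappa=2$.

**(II)** *The starting vectors.* Any $p+2$ points in convex and general position have the triple $(2,0,0)$, by Theorem 1. The other range in (D′) is empty unless $p\ge4$ and $\kappa\ge3$, which we now assume.

Take a basis consisting of $e,b_1,b_2,b_3$ and two lists $R_1,R_2$ of sizes $\lfloor p/2\rfloor-2$ and $\lceil p/2\rceil-2$. Let $\sigma$ be the sum of the members of $R=R_1\cup R_2$. Put
$$\begin{aligned}a_1&=e-5b_1-4b_2-2b_3-\sigma,&z_1&=e-b_1-b_2-b_3-\sigma,\\a_2&=-e-5b_1-2b_2-4b_3-\sigma,&z_2&=-e-b_1-b_2-b_3-\sigma,\end{aligned}$$
and $y_i=-a_i-2z_i$. The table lists the products of three directions that vanish on $R$, $a_2$ and $z_2$.

| | $e$ | $b_1$ | $b_2$ | $b_3$ | $a_1$ | $y_1$ | $z_1$ |
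|---|---|---|---|---|---|---|---|
| $u^a$ | $-1$ | $-5$ | $-1$ | $7$ | $14$ | $-10$ | $-2$ |
| $u^y$ | $-5$ | $-1$ | $7$ | $-1$ | $-26$ | $46$ | $-10$ |
| $u^z$ | $2$ | $4$ | $-1$ | $-5$ | $-4$ | $-4$ | $4$ |

The table shows that $R\cup\{a_1,z_1,a_2,z_2\}$ is a basis. The symmetry $e\mapsto-e$, $b_2\leftrightarrow b_3$ exchanges $(a_1,z_1)$ with $(a_2,z_2)$ and supplies three more directions.

Let $\chi_i(u)$ indicate that $u$ is positive on both $a_i$ and $z_i$. For $B=\{b_1,b_2,b_3\}$ we have $N_{B\cup R}+\chi_1+\chi_2\ge1$. Indeed, if $u\neq0$ is nonpositive on $B\cup R$, then $\chi_1(u)=1$ when $u\cdot e\ge0$, and $\chi_2(u)=1$ when $u\cdot e\le0$.

Add to $B$ the pair (3) formed from the list $(R,b_3,b_2,b_1)$ and $y=-z=e$. No nonzero $u$ satisfies (4). By Lemma 3 and compactness, the lower bound increases by one when $T$ is large. Do this $\kappa-3$ times, fixing each pair before adding the next. Then $|B|=2\kappa-3$ and
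$$N_{B\cup R}+\chi_1+\chi_2\ge\kappa-2.\tag{6}$$
For each of the six directions, the members of an added pair have the signs of $b_1$ and $-b_1$. So each of the six is positive on exactly $\kappa-2$ members of $B$ and negative on the rest.

**(III)** *Two circuits.* With a new parameter $T$, form $v_i,w_i$ by (3) from $R_i,y_i,z_i$. Put
$$A_i=R_i\cup\{a_i,v_i,w_i\},\qquad V=B\cup A_1\cup A_2.$$
The family $A_i$ has a positive relation, with coefficients $1,1,2$ on $a_i,v_i,w_i$ and $2T^{2j}-T^j$ on $R_i$. Thus $A_1,A_2$ are circuits with complementary spans, and $|V|=2\kappa+p-1$. Moreover,
$$c_V=N_B+\max\{1,N_{A_1}\}+\max\{1,N_{A_2}\}.$$
If $u_T\to u\ne0$, then for large $T$
$$\max\{1,N_{A_i}(u_T)\}\ge1+N_{R_i}(u)+\chi_i(u).$$
When (4) holds for $R_i,y_i,z_i$, the right side equals one. Otherwise the inequality follows from Lemma 3, with $a_i$ counted separately. By (6) and compactness, $c_V\ge\kappa$ for large $T$.

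**(IV)** *Two certificates.* A direction in $A_2^\perp$ is determined by arbitrary products with $a_1$, $z_1$ and $R_1=(h_1,\dots,h_\rho)$. Assign $u^a,u^y,u^z$ to $a_1,v_1,w_1$. Assign to $h_j$ the direction obtained from $u^z$ by changing its product with $h_j$ to $5T^{-2j}$. The products of this direction with $a_1,v_1,w_1$ are $-4$, $-4+5T^{-j}$ and $-1$. Finally, make all remaining zero products with $R_1$ negative and sufficiently small.

For large $T$ we obtain directions $u_a\in A_2^\perp$, $a\in A_1$, with $u_a$ positive on $a$ and negative on the rest of $A_1$. Each has the same signs on $B$ as the row of the table it came from. Hence $N_V(u_a)=\kappa-1$.

These directions form a frame of $A_2^\perp$. To check this, let $\sum\lambda_aa=0$ be the positive relation on $A_1$. Any $\xi\notin\operatorname{span}A_2$ is congruent modulo that span to $\sum t_a\lambda_aa$, with the $t_a$ not all equal. If $t_a$ is largest, then
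$$u_a\cdot\xi=\sum_{a'\in A_1}(t_{a'}-t_a)\lambda_{a'}\,u_a\cdot a'>0.$$

By symmetry, $A_1^\perp$ also has a certificate of level $\kappa-1$. The two certificates have $\lfloor p/2\rfloor+1$ and $\lceil p/2\rceil+1$ members. Each member is positive on exactly one of $b_1,b_2,b_3$, and this determines its signs on $B$. In each certificate, one member belongs in this way to $b_2$, one to $b_3$, and the others to $b_1$. So the first certificate injects into the second with the signs on $B$ preserved.

Apply Lemma 4 to both certificates at once, always choosing partitions compatible with this injection. We can continue until each free vector has a positive product with exactly one member of the first certificate. At that point $|B|=(\lfloor p/2\rfloor+1)(\kappa-2)$. Since $n=|B|+p+2$, every size in (D′) is reached. Lemma 5 with $S=\emptyset$ shows that $(\kappa,0,0)$ is stable. $\square$

The other triples in (D) have probability zero, but they do occur.

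**Theorem 4.** *Every admissible triple in case (D) occurs for a sample in general position.*

**Proof.** The case $\kappa=2$ was treated above, so let $\kappa\ge3$. It suffices to find a family $V$ of $n$ nonzero vectors such that

- the origin has depth at least $\kappa$;
- $N_V(u)=\kappa-1$ for all members $u$ of some frame of $\mathbb R^p$;
- any $p+1$ members of $V$ span $\mathbb R^p$.

By the third property, each determinant with $p+1$ columns $(1,t_iv_i)$ is a nonzero polynomial in the $t_i$. So some positive rescaling of $V$ is in general position. By the first two properties and Lemma 1, it has maximum depth $\kappa$ and median region $\{0\}$.

**(I)** *The plane.* Take unit vectors $u_0,u_1,u_2$ at angles of $120^\circ$, and an antipodal pair perpendicular to each. Add $\kappa-3$ further groups, each either a generic antipodal pair or a generic triple close to $\{u_0,u_1,u_2\}$.

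The origin lies in the convex hulls of $\kappa$ disjoint groups, each $u_j$ is positive on $\kappa-1$ vectors, and no line through the origin contains three vectors. This covers $2\kappa\le n\le3\kappa-3$.

**(II)** *The starting configuration for $p\ge3$.* Take a convex polygon with vertices $\hat w_1,\hat b,\hat w_2,\hat h_1,\dots,\hat h_{p-2}$ in cyclic order. Add the midpoints $\hat v_i$ of the edges $\hat b\hat w_i$. The affine dependences among these $p+3$ points form a $p$-dimensional space. Identify it with the space of directions, as in Part (I) of the proof of Theorem 2. This defines a family $G$ of vectors $b,v_i,w_i,h_j$.

Let $\delta_i$ be the dependence $2\hat v_i-\hat b-\hat w_i=0$, and let $A_i$ consist of the $p$ vectors on which $\delta_i$ vanishes. The linear relations on $G$ are the lists of values of affine functions on the plane. Up to scale, exactly one nonzero affine function vanishes on the edge $\hat b\hat w_i$, and it can be taken positive at the other points. So we may declare $A_i$ a circuit, and $A_i^\perp=\mathbb R\delta_i$.

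A dependence with only one positive entry writes a point as a convex combination of the others. It is therefore a multiple of $\delta_1$ or $\delta_2$. Hence $c_G\ge2$.

For $1\le j\le p-2$, the crossing diagonals $\hat b\hat h_j$ and $\hat w_1\hat w_2$ give a dependence $\phi_j$ that is positive on $b,h_j$ and negative on $w_1,w_2$. Scale it so that $\phi_j\cdot b>2$. Make its zero entries slightly negative, which is possible because $\hat b,\hat w_1,\hat w_2$ are affinely independent. Then
$$\phi_0=-\delta_1-\delta_2-\phi_1-\dots-\phi_{p-2}$$
is positive on $w_1,w_2$ and negative on the rest of $G$. The entries at $v_1,v_2,h_1,\dots,h_{p-2}$ show that $\delta_1,\delta_2,\phi_1,\dots,\phi_{p-2}$ are independent. With $\phi_0$ they form a frame of $\mathbb R^p$, and no member of this frame vanishes on $b$.

**(III)** *Raising the depth.* Choose an independent list of $p-1$ members of $G$ ending with $b$, and choose $y=-z$ outside its span. For large $T$, adding the pair (3) raises the lower bound on $c_G$ by one. Indeed, let $u_T\to u\ne0$. If $u$ is parallel to neither $\delta_i$, then $c_G(u)=N_G(u)$ and Lemma 3 applies. Otherwise $u\cdot b\ne0$, so $u_T$ is eventually positive on one of the new vectors. Also, each member of the frame is positive on one new vector and negative on the other. Perform this step $\kappa-3$ times.

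Now add a third circuit $\{a,-a\}$, where $a\neq0$ is orthogonal to $\phi_0,\dots,\phi_{p-2}$. Since $\delta_1\cdot a=-\delta_2\cdot a\ne0$, this raises $c_G$ by one everywhere.

The resulting configuration $V$ has $2\kappa+p-1$ members and $c_V\ge\kappa$, and the frame is a certificate of level $\kappa-1$. Every vector in a circuit has a positive product with exactly one member of the frame. Splitting therefore produces every size up to $(p+1)(\kappa-1)$.

**(IV)** *General position.* Move $a$ and the free vectors slightly into generic position, and project the $\phi_j$ onto the new $a^\perp$. The bound on $c_V$ and the certificate persist.

The only collinear triples among our points of the polygon are $\{\hat b,\hat v_i,\hat w_i\}$. So $A_1$ and $A_2$ are the only sets of $p$ original vectors lying in a linear hyperplane. By genericity, the only minimal dependent subfamilies of $V$ that do not span $\mathbb R^p$ are now $A_1$, $A_2$ and $\{a,-a\}$.

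Any two of these together span $\mathbb R^p$, while any $p+1$ vectors in a linear hyperplane would contain two of them. Hence any $p+1$ members of $V$ span $\mathbb R^p$. $\square$

**Remark.** For $p\le3$, condition (D′) leaves only $n=p+2$. This extends the planar result of PLN, for absolutely continuous distributions, to $\mathbb R^3$. For every $p\ge4$ it allows $(\kappa,n)=(3,p+5)$. Thus nine Gaussian points in $\mathbb R^4$ have, with positive probability, a unique deepest point at the crossing of two triangles.

## 5 Concluding remarks

Theorems 1, 2 and 4 give the complete list of triples $(\kappa,r,s)$ in general position, and Theorems 1, 2 and 3 give the complete list for absolutely continuous sampling. In either setting, no further restriction involving only $n,p,\kappa,r$ and $s$ is valid.

For computation, this means that an exact algorithm must allow for median regions of every dimension except $p-1$, even on Gaussian data. For $p\ge4$, it also cannot look for a unique deepest point among the observations alone.

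We have not estimated how likely each triple is, and we have not treated data that fail to be in general position.
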